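# A Dichotomy for the $d$-Dimensional Transportation Problem with Bounded Continuous Local Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1995, Bein, Brucker, Park, and Pathak showed that the northwest corner rule solves the $d$-dimensional transportation problem for all marginals exactly when the cost array is Monge. This paper asks when *any* polynomial-time algorithm can succeed. We consider costs that are nonnegative combinations, of total weight 1, of terms from a fixed finite list of bounded continuous functions on Polish spaces. Each marginal is confined to one of finitely many fixed compact convex sets, so it may be prescribed or, on a compact space, left free. We prove a dichotomy. Either a generalized corner rule exists, and linear programming gives the optimal value to any fixed additive accuracy, or it is NP-hard to approximate that value within some additive constant. Leaving all marginals free extends the Thapper–Živný dichotomy for finite-valued constraint satisfaction from finite domains to continuous costs on arbitrary compact metric spaces.

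## 1 Introduction

The $d$-dimensional transportation problem, now often called multimarginal optimal transport, asks for the cheapest joint distribution with given marginals. Given a cost $c$ and probability measures $\mu_1,\dots,\mu_d$, we choose a random tuple $X$ so as to

$$
\begin{aligned}
&\text{minimize} && \mathbb E\,c(X_1,\dots,X_d)\\
&\text{subject to} && X_v \text{ has law } \mu_v \quad\text{for } 1\le v\le d .
\end{aligned}
$$

On finite spaces this is a linear program with one variable for each entry of the array $c$, so its size is exponential in $d$.

An array indexed by linearly ordered sets is *Monge* if $c(x\wedge y)+c(x\vee y)\le c(x)+c(y)$, where minima and maxima are taken coordinatewise. Extending a theorem of Hoffman [11], Bein, Brucker, Park, and Pathak [5] proved that the northwest corner rule is optimal for all marginals if and only if $c$ is Monge. Rudolf [16] treated other greedy orders. As [5] points out, the corner rule remains polynomial when $c$ is given implicitly and $d$ is large. These theorems describe the reach of greedy algorithms. They leave open which implicit costs can be handled by other means, and what can be gained by restricting the marginals.

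We study the most common implicit form, in which $c$ is a weighted sum of *local* costs, each depending on a few coordinates. Two extreme cases are understood on finite spaces. If arbitrary marginals are part of the input, Altschuler and Boix-Adserà [1, 2] showed that transportation is equivalent to minimizing $c$ plus arbitrary unary terms. That problem was classified by Kolmogorov and Živný [13]. If the marginals are unconstrained, the task is simply to minimize $c$. Here Thapper and Živný [17] proved that either a basic linear relaxation is exact or the problem is NP-hard, and Raghavendra [14] determined the approximability under the Unique Games Conjecture. On infinite domains, particular classes have been studied, such as piecewise linear homogeneous submodular functions [7]. We know of no published classification for fixed marginals, or for general continuous costs on a compact space.

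This paper gives one classification covering all of these marginal constraints, for bounded continuous local costs. The *local relaxation* chooses the marginals and then solves a separate small transportation problem for each term. Our main result is that **a single instance on which the local relaxation is inexact makes approximation NP-hard**, with a constant additive gap, using only the local costs and marginal constraints of that instance. If there is no such instance, the relaxation can be rounded by a rule that looks only at the marginals, as the northwest corner rule does. The only hardness result we use is that of Label Cover. In particular, the proof assumes no conjecture and does not use [17].

There are two obstacles to the usual gadget arguments. On a continuous space, gadgets need not restrict a variable to finitely many values. With prescribed marginals, the solution encoding a satisfying assignment must have marginals that do not depend on that assignment. We overcome both by letting many copies of an instance interact. Near-optimality forces their interaction to be almost positive semidefinite, and this lets nonnegative weights impose linear equations.

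Section 2 defines generalized corner rules and shows that they characterize exactness of the relaxation. Section 3 proves hardness for a single repulsive two-dimensional cost. Section 4 reduces the general case to this one and derives the dichotomy and its consequences. Section 5 discusses the hypotheses and the assignment problem.

## 2 A Generalized Corner Rule

This section defines the problems to be classified and describes the tractable ones.

**Definition 2.1** A *template* consists of sorts and local costs.

- A *sort* $s$ is a Polish space $D_s$ together with a nonempty, convex, weakly compact set $P_s$ of Borel probability measures on $D_s$.
- A *local cost* is a bounded continuous function $f:D_{s_1}\times\dots\times D_{s_r}\to\mathbb R$, together with its list of sorts.

The template is *finite* if it has finitely many sorts and local costs. An *instance* $I$ assigns a sort $s(v)$ to each of $d$ coordinates and specifies a cost

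$$c(x)=\sum_i w_i\,f_i(x_{v_{i1}},\dots,x_{v_{ir_i}}).$$

The weights $w_i$ are nonnegative rationals, the arguments have the appropriate sorts, and arguments may repeat. A random tuple $X$ is *feasible* if each $X_v$ has its law in $P_{s(v)}$. We write $\mathrm{OPT}(I)$ for the minimum of $\mathbb E\,c(X)$ over feasible $X$.

Taking $P_s=\{\mu\}$ prescribes a marginal. If $D_s$ is compact, taking all probability measures leaves the coordinate *free*. By Prokhorov's theorem the feasible laws form a compact convex set, so the minimum is attained.

Let $\hat f(p_1,\dots,p_r)$ be the minimum of $\int f\,d\pi$ over all couplings $\pi$ of $p_1,\dots,p_r$. The *local relaxation* is

$$\mathrm{LOC}(I)=\inf_{p_v\in P_{s(v)}}\ \sum_i w_i\,\hat f_i(p_{v_{i1}},\dots,p_{v_{ir_i}}).$$

Clearly $\mathrm{LOC}(I)\le\mathrm{OPT}(I)$.

**Definition 2.2** A *corner rule* for a template is a family of jointly distributed random variables $Z_{s,p}$, one for each sort $s$ and each $p\in P_s$, such that $Z_{s,p}$ has its law in $P_s$ and

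$$\mathbb E\,f(Z_{s_1,p_1},\dots,Z_{s_r,p_r})\le \hat f(p_1,\dots,p_r) \tag{1}$$

for every local cost $f$ and all $p_t\in P_{s_t}$.

**Theorem 2.3** A template has a corner rule if and only if $\mathrm{OPT}(I)=\mathrm{LOC}(I)$ for all its instances.

**Proof** Given a rule and marginals $p_v$, the tuple $X_v=Z_{s(v),p_v}$ is feasible. By (1), its expected cost is at most the value of these marginals in the relaxation.

Conversely, suppose the relaxation is always exact. For a finite set $S$ of indices $(s,p)$, let $L_S$ be the compact convex set of joint laws on these indices with admissible marginals. Consider finitely many inequalities (1) whose indices lie in $S$. The vectors of differences between their left and right sides, taken over $L_S$, form a compact convex set.

If this set missed the nonpositive orthant, some nonnegative weighted sum of the differences would be bounded below by a positive number. The weights could be taken rational. They would define an instance, with one coordinate for each index, in which $\mathrm{OPT}>\mathrm{LOC}$.

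Thus any finitely many inequalities can be satisfied. By compactness of $\prod_S L_S$, there is a consistent family of finite-dimensional laws satisfying all of them. Kolmogorov's extension theorem gives the rule. ■

We use two discretization devices throughout. Given finitely many sorts and costs and a number $\omega>0$, an *$\omega$-partition* divides each $D_s$ into an *exceptional set* and finitely many Borel *cells*. The exceptional set has mass at most $\omega$ under every $p\in P_s$, and each cost varies by at most $\omega$ on every product of cells. Such partitions exist because $P_s$ is tight and the costs are uniformly continuous on compact sets.

Given a partition and an integer $k$, we can write any probability measure $p$ as the average of $k$ probability measures, called *strata*. For each cell $C$, take $\lfloor kp(C)\rfloor$ strata equal to $p(\cdot\mid C)$. Let any remaining strata equal the normalized remainder of $p$. If there are $N$ cells and the exceptional set is $C_0$, at most $kp(C_0)+N$ strata are of this last kind.

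**Lemma 2.4** Fix a finite template.

1. If its spaces are finite, its costs are rational, and its sets $P_s$ are rational polytopes, then $\mathrm{LOC}$ can be computed exactly in polynomial time.
2. In general, for each fixed $\varepsilon>0$, there is a polynomial-time algorithm that computes $\mathrm{LOC}$ within $\varepsilon\sum_iw_i$.

**Proof** In the first case, $\mathrm{LOC}$ is a linear program with a bounded number of variables and constraints for each coordinate and term.

In the second case, take an $\omega$-partition and regard its parts as points. Replace each $f$ by a rational table that is within $\omega$ of $f$ on products of cells and is zero elsewhere. Every coupling of the discretized marginals comes from a coupling of the original ones, by sampling conditionally within the parts. Hence $\hat f$ changes by at most $\omega+r\omega\|f\|_\infty$.

The image of $P_s$ is a convex subset of a simplex, and the discretized functions $\hat f$ are uniformly continuous. Replacing each image by a sufficiently close rational polytope in that simplex therefore changes $\mathrm{LOC}$ by at most $\omega\sum_iw_i$. Now apply the first case. The tables and polytopes depend only on the template and $\varepsilon$, and are built into the algorithm. ■

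Here are three examples of corner rules.

1. For Monge costs on finite ordered sets, draw one uniform $U\in(0,1)$ and let $Z_{s,p}$ be the $U$-quantile of $p$. This is the northwest corner rule, and (1) follows from [5, Theorem 4.1].
2. For convex costs and free coordinates in compact convex subsets of $\mathbb R^n$, let $Z_{s,p}$ be the mean of $p$. Then (1) is Jensen's inequality.
3. For a single prescribed marginal and nonnegative costs that vanish on the diagonal, give every coordinate the same sample.

## 3 Hardness for a Repulsive Two-Dimensional Cost

This section treats the special case to which the general one will be reduced. The template has one sort, with space $A$ and marginal set $P$, and one symmetric cost $h:A\times A\to[-1,1]$. For finite signed measures we write

$$h(\nu,\nu')=\iint h\,d\nu\,d\nu',\qquad q(\nu)=h(\nu,\nu).$$

Call a random probability measure $p=\sum_{i=1}^n t_i\delta_{X_i}$ *admissible* if its mean $\mathbb E\,p$ lies in $P$. Here $n$ is any fixed integer, and both the weights and the points may be random. Define

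$$m=\inf_{p\text{ admissible}}\mathbb E\,q(p),\qquad g=\min_{\mu\in P}\int h(x,x)\,d\mu(x)-m .$$

Then $0\le g\le2$. We call $h$ *repulsive* if $g>0$. The quantity $m$ is a version of the infinite-body transportation value studied by Cotar, Friesecke, and Pass [9].

We reduce from Label Cover.

**Theorem 3.1 (Arora et al. [4], Raz [15])** For every $\varepsilon>0$ there is an integer $R$ for which the following problem is NP-hard. The input is a bipartite multigraph with a map $\pi_e:[R]\to[R]$ on each edge $e=(u,v)$. A labeling $\ell$ of the vertices satisfies $e$ if $\pi_e(\ell(u))=\ell(v)$. One must distinguish inputs in which some labeling satisfies every edge from inputs in which no labeling satisfies more than an $\varepsilon$ fraction.

We first put this in a linear form. A *system* consists of a finite set of unknowns, a nonempty list of *equations* $F(a)+F(b)=F(a')+F(b')$, and a nonempty list of *pairs* $(a,b)$. For a real assignment $F$, let $\operatorname{viol}(F)$ be the average absolute error in the equations. Let $\operatorname{sep}(F)$ be the average of $|F(a)-F(b)|$ over the pairs.

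The next proof uses the long code [6]. The use of linear constraints to avoid the Unique Games Conjecture is in the spirit of [10].

**Lemma 3.2** For every $\gamma\in(0,1]$ there is a constant $K$ such that it is NP-hard to distinguish the following systems.

- *Yes:* some $\{0,1\}$-valued assignment $\chi$ has $\operatorname{viol}(\chi)=0$ and $\operatorname{sep}(\chi)=1$.
- *No:* every $[-1,1]$-valued assignment $F$ has $\operatorname{sep}(F)\le\gamma+K\operatorname{viol}(F)$.

**Proof** Put $\beta=(\gamma/10)^2$ and apply Theorem 3.1 with $\varepsilon=\beta\gamma/16$. The unknowns are $(t,S)$, where $t$ is a vertex and $S\subseteq[R]$. Each edge $e=(u,v)$ contributes the equations

$$
\begin{aligned}
F(t,S\cup\{l\})+F(t,\emptyset)&=F(t,S)+F(t,\{l\}) &&(t\in\{u,v\},\ l\notin S),\\
F(u,\pi_e^{-1}(l))+F(v,\emptyset)&=F(u,\emptyset)+F(v,\{l\}) &&(l\in[R]),
\end{aligned}
$$

and the pairs $((v,S),(v,[R]\setminus S))$ for all $S$. Let $Q$ be the number of equations per edge. If $\ell$ satisfies every edge, let $\chi(t,S)$ indicate whether $\ell(t)\in S$. This gives the Yes case.

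Suppose instead that no labeling satisfies more than an $\varepsilon$ fraction of the edges. Given $F$, put $y_t(l)=F(t,\{l\})-F(t,\emptyset)$. Call an edge *good* if the absolute errors in its equations sum to at most $\beta$. At most a $Q\operatorname{viol}(F)/\beta$ fraction of the edges are not good.

For an endpoint $t$ of a good edge, telescoping gives

$$\Bigl|F(t,S)-F(t,\emptyset)-\sum_{l\in S}y_t(l)\Bigr|\le\beta .$$

Applying this to the sets where $y_t$ is positive and where it is negative gives $\sum_l|y_t(l)|\le4$. Combining the telescoping equations for $u$ with an equation of the second kind gives

$$|y_v(l)|\le\beta+\sum_{l'\in\pi_e^{-1}(l)}|y_u(l')| .$$

Label each right vertex $v$ by a maximizer of $|y_v|$. Label each left vertex $u$ at random in proportion to $|y_u|$, or arbitrarily if $y_u=0$. A good edge with $\max_l|y_v(l)|\ge2\beta$ is satisfied with probability at least $\beta/4$. Such edges therefore make up at most a $4\varepsilon/\beta$ fraction of all edges.

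For any other good edge, $\sum_ly_v(l)^2\le8\beta$. Averaging over its pairs amounts to choosing independent random signs, so its average separation is at most

$$\mathbb E\Bigl|\sum_l\pm y_v(l)\Bigr|+2\beta\le\sqrt{8\beta}+2\beta\le5\sqrt\beta .$$

No pair has separation greater than 2. Hence

$$\operatorname{sep}(F)\le5\sqrt\beta+\frac{8\varepsilon}{\beta}+\frac{2Q}{\beta}\operatorname{viol}(F)=\gamma+\frac{2Q}{\beta}\operatorname{viol}(F).\qquad ■$$

We need two facts about $m$. Independent sampling approaches it with error $O(1/k)$ using $k$ points. The first fact improves this to $o(1/k)$, which matters because our reduction operates at scale $1/k$.

**Lemma 3.3** There are numbers $\eta_k\to0$ and, for each $k$, exchangeable random variables $(Y_j)_{j\in\mathbb Z_k}$, each with law in $P$, such that $p_Y=\frac1k\sum_j\delta_{Y_j}$ satisfies

$$\mathbb E\,q(p_Y)\le m+\eta_k/k .$$

**Proof** Fix an $\omega$-partition with $N$ cells, and choose an admissible $p$ with $\mathbb E\,q(p)\le m+k^{-2}$. Given $p$, split it into strata $p_1,\dots,p_k$, sample once from each independently, and shuffle the samples. Each $Y_j$ has law $\mathbb E\,p\in P$. Moreover,

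$$\mathbb E[q(p_Y)\mid p]-q(p)=\frac1{k^2}\sum_j\Bigl(\int h(x,x)\,dp_j(x)-q(p_j)\Bigr).$$

A stratum concentrated on one cell contributes at most $\omega$ to the sum. The others contribute at most 2 each, and their expected number is at most $k\omega+N$. Thus

$$k\bigl(\mathbb E\,q(p_Y)-m\bigr)\le3\omega+(2N+1)/k .$$

Let $\omega$ tend to zero sufficiently slowly with $k$. ■

The second fact is that $q$ is almost positive semidefinite on typical points of an almost optimal measure.

**Lemma 3.4** For every $\varepsilon>0$ there is $\zeta>0$ with the following property. Let $X_1,\dots,X_n$ have laws in $P$, let $\rho$ be a fixed probability vector, and suppose $\bar p=\sum_i\rho_i\delta_{X_i}$ satisfies $\mathbb E\,q(\bar p)\le m+\zeta$. Let $(i_1,\dots,i_6)$ be a random tuple of indices, independent of $X$, with $\Pr[i_t=i]\le8\rho_i$ for all $t$ and $i$. Then

$$\kappa=\max\Bigl\{-q\Bigl(\sum_{t=1}^6c_t\delta_{X_{i_t}}\Bigr):\ \sum_tc_t=0,\ |c_t|\le1\Bigr\}$$

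satisfies $\mathbb E\,\kappa\le\varepsilon$.

**Proof** Given $X$, let $\nu$ minimize $q$ among the measures

$$\sum_i\tau_i\rho_i\delta_{X_i}\qquad\text{with } |\tau_i|\le1,\quad \sum_i\tau_i\rho_i=0. \tag{2}$$

Taking the lexicographically first minimizing $\tau$ makes this choice measurable. Note that $q(\nu)\le0$. With an independent fair sign, $\bar p\pm\nu$ is a random probability measure with the same mean as $\bar p$, so it is admissible. Therefore $m\le\mathbb E\,q(\bar p)+\mathbb E\,q(\nu)$, and $\mathbb E|q(\nu)|\le\zeta$.

Take an $\omega$-partition with $N$ cells. Call a point *light* if it is exceptional or its cell has $\bar p$-mass less than $\omega/N$. Each $X_{i_t}$ is light with probability at most $\omega+8\omega$.

If none of the six points is light, replace each $\delta_{X_{i_t}}$ by $\bar p$ conditioned on the cell of $X_{i_t}$. This changes the value of $q$ in the definition of $\kappa$ by at most $36\omega$. The resulting signed measure, multiplied by $\omega/(6N)$, has the form (2). So in this case

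$$\kappa\le36\omega+(6N/\omega)^2|q(\nu)|.$$

Since $\kappa\le36$ always,

$$\mathbb E\,\kappa\le36\cdot54\,\omega+36\,\omega+(6N/\omega)^2\zeta .$$

Choose $\omega$ and then $\zeta$ small enough. ■

**Theorem 3.5** If $h$ is repulsive, there are constants $\alpha<\alpha'$ such that it is NP-hard to distinguish $\mathrm{OPT}\le\alpha$ from $\mathrm{OPT}\ge\alpha'$ on instances of total weight 1.

**Proof** We choose constants in the following order.

- Fix a $(g/32)$-partition, with $N_0$ cells, and put $\gamma=g^3/(4096N_0^2)$.
- Take $K$ from Lemma 3.2, and a rational $\lambda\in(0,1]$ with $10K\sqrt\lambda<\gamma$.
- Take $\zeta$ from Lemma 3.4 with $\varepsilon=\lambda g$.
- Take $k\ge2$ so large that $3/k\le\zeta$ and $2\eta_k+\lambda(\eta_k+2)/k\le\lambda g/8$.

*The instance.* Given a system from Lemma 3.2, introduce a coordinate $X_{a,j}$ for each unknown $a$ and each $j\in\mathbb Z_k$. Write $\delta_{a,j}$ for the point mass at $X_{a,j}$, and put $p_a=\frac1k\sum_j\delta_{a,j}$.

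Define a distribution $\rho$ on the unknowns as follows. With probability $1/2$, take a uniform position in a uniform equation. Otherwise, take a uniform position in a uniform pair. Put $\bar p=\sum_a\rho(a)p_a$.

The cost has three parts.

- $T_1=q(\bar p)$.
- $T_2$ is the average, over all equations $(a,b,a',b')$ and all $S\subseteq\mathbb Z_k$, of
$$q\Bigl(\frac1{2k}\sum_{j\in S}(\delta_{a,j}+\delta_{b,j})+\frac1{2k}\sum_{j\notin S}(\delta_{a',j}+\delta_{b',j})\Bigr). \tag{3}$$
- $T_3$ is the average of $h(X_{a,j},X_{b,j})$ over all pairs $(a,b)$ and all $j$.

Each part expands into a rational convex combination of terms $h$. Hence

$$T=T_1+T_2+\frac\lambda kT_3$$

defines an instance of constant total weight $2+\lambda/k$, computable in polynomial time. We show that

$$
\begin{aligned}
\mathrm{OPT}&\le2m+\tfrac\lambda k(m+g/8) &&\text{for Yes systems},\\
\mathrm{OPT}&>2m+\tfrac\lambda k(m+g/4) &&\text{for No systems}.
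\end{aligned}
$$

Dividing by the total weight then proves the theorem.

*Yes systems.* Take $Y$ from Lemma 3.3 and set $X_{a,j}=Y_{j+\chi(a)}$. This is feasible whatever $\chi$ may be. Every $p_a$ equals $p_Y$. In each equation, $\{\chi(a),\chi(b)\}$ and $\{\chi(a'),\chi(b')\}$ agree as multisets, so the measure in (3) also equals $p_Y$. Thus

$$\mathbb E\,T_1=\mathbb E\,T_2\le m+\eta_k/k.$$

Every pair is separated by $\chi$, so exchangeability gives

$$\mathbb E\,T_3=\mathbb E\,h(Y_0,Y_1)\le\mathbb E\,q(p_Y)+2/k.$$

The required bound follows from the choice of $k$.

*No systems.* Suppose a feasible $X$ has $\mathbb E\,T\le2m+\frac\lambda k(m+g/4)$. Choose a uniform equation and a uniform $j$, and put

$$\Delta=\delta_{a,j}+\delta_{b,j}-\delta_{a',j}-\delta_{b',j}.$$

Choose a uniform pair and a fresh uniform $j$, and put $\Theta=\delta_{a,j}-\delta_{b,j}$. Choose $\Theta'$ in the same way as $\Theta$. These three choices are independent of each other and of $X$.

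The measure in (3) equals

$$\tfrac14(p_a+p_b+p_{a'}+p_{b'})+\frac1{4k}\sum_j\pm(\delta_{a,j}+\delta_{b,j}-\delta_{a',j}-\delta_{b',j}),$$

with independent fair signs when $S$ is uniform. The first summand is admissible, and all cross terms in $q$ average to zero. Hence $\mathbb E\,T_2\ge m+\mathbb E\,q(\Delta)/(16k)$, and our assumption gives

$$k(\mathbb E\,T_1-m)+\tfrac1{16}\mathbb E\,q(\Delta)+\lambda(\mathbb E\,T_3-m-g/4)\le0. \tag{4}$$

The three summands are at least $0$, $-1$, and $-2\lambda$, respectively. It follows that $\mathbb E\,T_1\le m+3/k$ and $\mathbb E\,q(\Delta)\le32\lambda$.

Lemma 3.4 now applies to the six points of $\Delta$ and $\Theta'$, and gives $\mathbb E\,\kappa\le\lambda g$. In particular, $\mathbb E\,q(\Delta)\ge-\lambda g$. Substituting this into (4) yields $\mathbb E\,T_3\le m+g/2$. Every coordinate has $\mathbb E\,h(X_{a,j},X_{a,j})\ge m+g$, so

$$\mathbb E\,q(\Theta)\ge2(m+g)-2\,\mathbb E\,T_3\ge g. \tag{5}$$

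We use these estimates to construct an assignment for the system. With a fresh uniform $j$, put

$$F(a)=\tfrac12h(\delta_{a,j},\Theta')\in[-1,1].$$

First we bound its violation. We have $q(\Delta\pm\sqrt\lambda\,\Theta')\ge-\kappa$ for both signs, and $q(\Theta')\le4$. Thus

$$2\sqrt\lambda\,|h(\Delta,\Theta')|\le q(\Delta)+4\lambda+\kappa .$$

The right side has expectation at most $38\lambda$, so

$$\mathbb E\operatorname{viol}(F)=\tfrac12\,\mathbb E|h(\Delta,\Theta')|\le10\sqrt\lambda. \tag{6}$$

Next we bound its separation. By (5) and $q(\Theta)\le4$, the event $q(\Theta)\ge g/2$ has probability at least $g/8$. Call $\Theta$ *large* if this event occurs and neither of its points is exceptional in the $(g/32)$-partition. Then $\Theta$ is large with probability at least $g/16$.

Given $X$, the measures $\Theta$ and $\Theta'$ are independent and identically distributed. By the Cauchy–Schwarz and Jensen inequalities, with probability at least $(g/(16N_0))^2$ both are large and occupy the same ordered pair of cells. In that event,

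$$h(\Theta,\Theta')\ge q(\Theta)-4\cdot g/32\ge g/4.$$

Therefore

$$\mathbb E\operatorname{sep}(F)=\tfrac12\,\mathbb E|h(\Theta,\Theta')|\ge\frac{g^3}{2048N_0^2}=2\gamma. \tag{7}$$

For a No system, (6) and (7) imply $2\gamma\le\gamma+10K\sqrt\lambda$. This contradicts the choice of $\lambda$. ■

## 4 The Dichotomy for the $d$-Dimensional Transportation Problem

In this section we show that any failure of the local relaxation produces a repulsive cost.

A *double cover* of an instance has two copies, $(v,0)$ and $(v,1)$, of each coordinate. For each term, with arguments $v_1,\dots,v_r$, we choose bits $e_1,\dots,e_r$. The term is replaced by two terms with the same weight and local cost, one on the coordinates $(v_t,e_t)$ and the other on the coordinates $(v_t,1-e_t)$.

We will show that repeated double covers approach the value of the relaxation. This parallels the theorem of Kolmogorov, Thapper, and Živný [12] that, for finite-valued costs on finite domains, a binary symmetric fractional polymorphism yields symmetric ones of all arities. The argument was suggested by the construction of symmetric means from midpoints, as in [3].

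Call a map $\phi:\{0,1\}^n\to\{0,1\}^n$ *triangular* if each bit $\phi(z)_t$ equals $z_t$ plus a function of $z_1,\dots,z_{t-1}$, modulo 2. Let $S_M$ denote the symmetric group on $[M]$.

**Lemma 4.1** For every $M$ and $\varepsilon>0$ there are $n$ and a map $G:\{0,1\}^n\to S_M$ with the following property. For each $\sigma\in S_M$, some triangular $\phi$ satisfies $G(\phi(z))=\sigma G(z)$ for all but an $\varepsilon$ fraction of the strings $z$.

**Proof** Fix a surjection $\psi:\{0,1\}^L\to S_M$ taking the zero string to the identity. Divide $z$ into blocks $z^1,\dots,z^B$ of length $L$, and put $G(z)=\psi(z^1)\cdots\psi(z^B)$.

We construct $\phi(z)$ one block at a time. Let $H$ and $H'$ be the products belonging to the blocks of $z$ and $\phi(z)$ already processed. Choose a block $e$ with $H'\psi(e)=\sigma H$, taking $e=0$ if $H'=\sigma H$. The next output block is the next input block plus $e$, modulo 2. This defines a triangular map.

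After any zero input block we have $H'=\sigma H$, and this equality persists. The fraction of strings with no zero block is $(1-2^{-L})^B$, which is at most $\varepsilon$ for large $B$. ■

**Lemma 4.2** If $\mathrm{LOC}(I)<\mathrm{OPT}(I)$, then some instance $J$, obtained from $I$ by zero or more double covers, has a double cover $J'$ with $\mathrm{OPT}(J')<2\,\mathrm{OPT}(J)$.

**Proof** Choose marginals $p_v\in P_{s(v)}$, and a coupling $\pi_i$ of the appropriate marginals for each term, such that

$$\sum_iw_i\int f_i\,d\pi_i<\mathrm{OPT}(I).$$

Let $r$ be the largest arity. Take an $\omega$-partition with at most $N$ cells per sort, and split each $p_v$ into $M$ strata.

For each term $i$ and each product of cells $C=C_1\times\dots\times C_{r_i}$, reserve $\lfloor M\pi_i(C)\rfloor$ elements of $[M]$. For a given term, these reservations are disjoint, and the unreserved fraction is at most $r\omega+N^r/M$.

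Choose permutations $\sigma_{it}\in S_M$ such that, whenever $j$ is reserved for $C$ in term $i$, stratum $\sigma_{it}(j)$ of $p_{v_{it}}$ is concentrated on $C_t$. There are enough such strata because a sum of floors is at most the floor of the sum.

Apply Lemma 4.1 to obtain $G$, and a triangular map $\phi_{it}$ for each $\sigma_{it}$. Define an instance $I_n$ with coordinates $(v,z)$ for $z\in\{0,1\}^n$. For each $i$ and $z$, it has a term of weight $w_i$ applying $f_i$ to the coordinates $(v_{it},\phi_{it}(z))$. By triangularity, truncating the strings gives instances $I=I_0,I_1,\dots,I_n$, each a double cover of its predecessor.

We construct a feasible solution of $I_n$. Independently, draw $Y_{v,j}$ from stratum $j$ of $p_v$, and draw a uniform $\iota\in[M]$. Set

$$X_{(v,z)}=Y_{v,\,G(z)(\iota)} .$$

This coordinate has law exactly $p_v$.

Fix $i$. For all but an $r\varepsilon$ fraction of the strings $z$, the arguments of term $(i,z)$ are $Y_{v_{it},\sigma_{it}(j)}$, where $j=G(z)(\iota)$ is uniform. If $j$ is reserved for $C$, this tuple lies in $C$. Averaged over $z$, the expected value of $f_i$ is therefore at most

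$$\int f_i\,d\pi_i+\omega+2\|f_i\|_\infty\bigl(r\omega+N^r/M+r\varepsilon\bigr).$$

Choosing $\omega$ small, then $M$ large, and then $\varepsilon$ small gives $\mathrm{OPT}(I_n)<2^n\,\mathrm{OPT}(I)$. So some step of the sequence has $\mathrm{OPT}(I_{t+1})<2\,\mathrm{OPT}(I_t)$. ■

**Theorem 4.3** Let $I$ be an instance of a template, with $\mathrm{LOC}(I)<\mathrm{OPT}(I)$. There are constants $\alpha<\alpha'$ such that it is NP-hard to distinguish $\mathrm{OPT}\le\alpha$ from $\mathrm{OPT}\ge\alpha'$ on instances of total weight 1 that use only the sorts and local costs of $I$.

**Proof** Take $J$ and $J'$ from Lemma 4.2. Let $B$ be the product of the spaces of the coordinates of $J$. For $x,y\in B$, let $b(x,y)$ be half the cost in $J'$ of assigning $x$ to the first copies and $y$ to the second. Then $b$ is symmetric, and $b(x,x)$ is the cost of $x$ in $J$.

Let $A=B\times B$, and let $P$ be the set of feasible laws for $J'$. This set is convex, compact, and invariant under exchanging the two factors. For a large integer $L$, define

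$$h\bigl((x,y),(x',y')\bigr)=L\,b(x,y)+L\,b(x',y')+b(x,x')+b(y,y').$$

We claim that $h$, scaled by a positive rational so that $|h|\le1$, is repulsive.

Let $V=(X,Y)$ minimize $\mathbb E\,h(V,V)$ over the laws in $P$. Comparing $V$ with an optimal solution of $J'$ gives

$$\mathbb E\,b(X,Y)\le\tfrac12\mathrm{OPT}(J')+2\|b\|_\infty/L<\mathrm{OPT}(J)$$

when $L$ is large enough. The random measure $p=\frac12(\delta_{(X,Y)}+\delta_{(Y,X)})$ is admissible, and direct expansion gives

$$q(p)=h(V,V)+b(X,Y)-\tfrac12\bigl(b(X,X)+b(Y,Y)\bigr).$$

Both $X$ and $Y$ are feasible for $J$. Hence

$$\mathbb E\,q(p)\le\mathbb E\,h(V,V)+\mathbb E\,b(X,Y)-\mathrm{OPT}(J)<\mathbb E\,h(V,V),$$

which proves the claim.

Now apply Theorem 3.5. A coordinate with values in $A$ is a block of coordinates of the original sorts. Its law lies in $P$ exactly when each coordinate of the block has an allowed marginal. Each term $h$ expands into a fixed nonnegative rational combination of the local costs of $I$. The hard instances are therefore of the required kind, after scaling the weights by a constant. ■

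Theorems 2.3 and 4.3, with Lemma 2.4, give the classification.

**Theorem 4.4** For every finite template, in the sense of Definition 2.1, one of the following holds on instances of total weight 1.

1. The template has a corner rule. Then $\mathrm{OPT}=\mathrm{LOC}$, and this value can be computed in polynomial time within any fixed $\varepsilon>0$. It can be computed exactly if the spaces are finite, the costs are rational, and the marginal sets are rational polytopes.
2. The template has no corner rule. Then, for some $\varepsilon>0$, it is NP-hard to approximate $\mathrm{OPT}$ within additive error $\varepsilon$. ■

We spell out three cases. In the first, all coordinates are free, so $\mathrm{OPT}=\min_xc(x)$.

**Corollary 4.5** Let $\Gamma$ be a finite set of continuous real functions on powers of a compact metric space $D$. Suppose there are jointly distributed points $Z_p\in D$, one for each probability measure $p$ on $D$, such that

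$$\mathbb E\,f(Z_{p_1},\dots,Z_{p_r})\le\mathbb E\,f(X_1,\dots,X_r)$$

whenever $f\in\Gamma$ and each $X_t$ has law $p_t$. Then the minimum of a rational convex combination of terms from $\Gamma$ can be approximated in polynomial time to any fixed additive accuracy. If no such points exist, approximation within some additive constant is NP-hard. ■

Thus, unless P = NP, a randomized form of Jensen's inequality accounts for every tractable family $\Gamma$. For finite $D$ and rational costs, Theorem 4.4 recovers the dichotomy of [17].

When all marginals are prescribed, one instance decides the classification.

**Corollary 4.6** Consider a finite template in which each $P_s$ is a single measure. Let $I_0$ have one coordinate for each sort and one term of weight 1 for each local cost. If $\mathrm{OPT}(I_0)=\mathrm{LOC}(I_0)$ and $Z$ is optimal for $I_0$, then $X_v=Z_{s(v)}$ is optimal for every instance. Otherwise, the second case of Theorem 4.4 holds.

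**Proof** Each term of $I_0$ has expected cost at least its own transportation value. Equality of the sums forces equality in every term, so $Z$ is a corner rule. If the sums differ, apply Theorem 4.3. ■

For example, take one marginal $\mu$ and one bounded continuous symmetric cost $f$. A corner rule exists exactly when

$$f(x,x)+f(y,y)\le2f(x,y)\qquad\text{for all }x,y\in\operatorname{supp}\mu .$$

Integrating this inequality shows that the diagonal coupling is optimal. If the inequality fails, exchanging mass between small neighborhoods of $x$ and $y$ improves that coupling.

As another example, take the cost $\|x-y\|^2$ between any two of finitely many prescribed marginals on a ball in $\mathbb R^n$, all absolutely continuous. The optimal coupling of marginals $i$ and $j$ is unique and is given by a map $T_{ij}$ [8]. A corner rule therefore exists exactly when $T_{jl}\circ T_{ij}=T_{il}$ almost everywhere with respect to marginal $i$, for all $i,j,l$. Any failure of this identity makes the problem on weighted graphs NP-hard to approximate.

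Finally, allowing arbitrary marginals brings us back to the Monge property. For finite $D$, the corresponding statement about exact optimization follows from [1, 12, 13].

**Corollary 4.7** Let $\Gamma$ be a set of real functions on powers of a set $D$. One of the following holds.

1. Some linear order on $D$ makes every member of $\Gamma$ Monge. The northwest corner rule is then optimal for every instance with finitely supported marginals.
2. Approximation within some additive constant is NP-hard on instances of total weight 1. This holds already for a finite subset of $\Gamma$ and finitely many marginals, each uniform on one or two points.

**Proof** Form a template with one sort for each one- or two-element subset of $D$, carrying the uniform marginal. Its local costs are all restrictions of members of $\Gamma$. If it has no corner rule, Theorems 2.3 and 4.3 give the second case. Suppose that it has a rule $Z$.

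A *plane* is a function $u$ obtained by fixing all but two arguments of a member of $\Gamma$, with the remaining two taken in either order. If

$$u(a,a')+u(b,b')<u(a,b')+u(b,a'),$$

then (1) forces the events $Z_{\{a,b\}}=a$ and $Z_{\{a',b'\}}=a'$ to agree almost surely. Any finitely many of these equivalences can be satisfied together. By compactness, we can choose an element of every two-element set so as to satisfy them all. Write $a\to b$ if $a$ is chosen from $\{a,b\}$.

Let $\Phi$ consist of the functions $u(\cdot,a')-u(\cdot,b')$, where $u$ is a plane and $a'\to b'$. The equivalences show that $a\to b$ implies $\varphi(a)\le\varphi(b)$ for all $\varphi\in\Phi$. Hence simultaneous comparison under all members of $\Phi$ is a total preorder. Refine it to a linear order.

Let $a<b$ and $a'<b'$ in this order. If $a'\to b'$, the Monge inequality for $u$ on these four entries holds by construction. If $b'\to a'$, every member of $\Phi$ takes equal values at $a'$ and $b'$. One of the functions $\pm(u(a,\cdot)-u(b,\cdot))$ lies in $\Phi$, so the Monge inequality holds with equality.

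Thus every plane is Monge. An array is Monge if and only if all its planes are, by a lemma of Aggarwal and Park [5, Lemma 2.2], which we apply to finite subarrays. Nonnegative combinations of Monge terms are Monge, and [5, Theorem 4.1] gives the first case. ■

## 5 Concluding Remarks

1. Unless P = NP, neither boundedness nor compactness can simply be dropped. With standard Gaussian marginals and the cost $xy$, the problem is a semidefinite program over correlation matrices. Yet a triangle with unit weights has $\mathrm{OPT}=-3/2$ and $\mathrm{LOC}=-3$. The same happens with free coordinates on the unit sphere of $\ell_2$ and the inner product as cost.

2. Infinite costs also create further tractable cases. With uniform marginals on $\{0,1\}$ and hard constraints $x\ne y$, feasibility is bipartiteness, although the local relaxation does not detect odd cycles. We leave open the classification of templates with forbidden entries.

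3. For finite spaces and prescribed rational marginals, hardness carries over to the $d$-dimensional assignment problem with a fixed side length. The Yes solution in Theorem 3.5 is a function of $Y$, and both the law of $Y$ and the expected cost are independent of the input system. A small perturbation makes this law rational while preserving the marginals and a positive gap. With a common denominator $n$, the solution consists of $n$ equally weighted tuples. These form an assignment once each point is listed $n$ times its marginal mass.

4. The hardness gap and the tables used by the approximation algorithm depend on the template. We do not claim that they can be computed from a description of an arbitrary continuous template, or that the gap obtained here is best possible.
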